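# Limits of Gradient-Norm Selection for SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to shorten training is to rank each batch by gradient norm and skip the examples at the bottom. Xu and Mirzasoleiman (2023) propose this rule together with decreasing step sizes. We determine its worst-case complexity on smooth convex problems whose examples share a minimizer, so that skipping cannot move the solution. With condition number $\kappa$, plain SGD halves the distance to the solution using $O(\kappa)$ examples. If $m$ examples are dropped from every batch of a fixed size, the best schedule of this kind needs $\Theta(\kappa^{(2m+2)/(m+2)})$ examples. This is $\kappa^{4/3}$ for one dropped example and approaches $\kappa^2$ as $m$ grows. No optimizer restores the original rate. The minimax complexity over all methods is $\Theta(\kappa^{(2m+2)/(m+3)})$ for $m\ge2$ and $\Theta(\kappa\sqrt{\log\kappa})$ for $m=1$, and the stochastic Polyak step attains it. We also find the dependence on the batch size and the corresponding rates for convex functions.

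## 1 Introduction

We study finite sums and the stochastic gradient update

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\leftarrow x-\alpha\nabla f_i(x).$$

Here $f_i$ is the smooth convex loss of example $i$ and $\alpha$ is a step size. A training method has to decide which examples to use and how large a step to take on each.

Xu and Mirzasoleiman (2023) make both decisions by gradient norm. They give the largest steps to the largest gradients, and their data selection algorithms train only on the top $q$ examples in a batch of $S$. Their analysis replaces $f_i(x)-f_i(x^*)$ by the upper bound $\|\nabla f_i(x)\|\,\|x-x^*\|$ and assumes that the difference is negligible. It gives no convergence rate for the selection algorithms.

We ask for the best guarantee such an algorithm can have when that difference is not assumed away. Two examples with nearly equal gradient norms can have very different losses. Ranking by norm can therefore keep discarding the few examples that carry most of the objective.

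Let $m=S-q$ be the number of examples dropped per batch. We prove matching upper and lower bounds, which for fixed $S$ give these conclusions:

- With the best schedule in which larger gradients get steps at least as large, halving the distance to the optimum takes $\Theta(\kappa^{(2m+2)/(m+2)})$ examples.
- **For $m\ge2$, every method that learns from the selected examples needs $\Omega(\kappa^{(2m+2)/(m+3)})$ of them.** This covers momentum, adaptive and second-order methods.
- The stochastic Polyak step is optimal for every $m\ge1$. On our hard instances it gives the largest steps to the *smallest* surviving gradients.

The same bounds hold for convex functions, with $\kappa$ replaced by an inverse accuracy. Selection by loss has none of these slowdowns.

## 2 Related Works

Gradient norms are a standard score for importance sampling, where reweighting keeps the update unbiased (Alain et al., 2015; Katharopoulos and Fleuret, 2018). They are also used for pruning (Paul et al., 2021). Marnissi et al. (2021) select the largest gradient and prove an $O(1/\sqrt T)$ stationarity rate, assuming that it is aligned with $\nabla F$. Kawaguchi and Lu (2020) keep the $q$ largest losses and show that this minimizes an ordered surrogate objective. The order-statistic weights in our proof appear in their work. More recently, Jin et al. (2026) prove an $O(1/\sqrt T)$ rate for dynamic pruning through a surrogate loss, and Fan et al. (2026) compute the one-step gain from selection in a Gaussian model. For linear systems with normalized rows, ranking by norm and by loss coincide and give the sampling Kaczmarz–Motzkin method (De Loera et al., 2017).

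The closest negative result is by Ayed and Hayou (2023), who show that pruning with a fixed score can change the minimizer. Lower bounds for reordering a full data set are due to Cha et al. (2023), among others. Without selection, the $O(\kappa)$ complexity of SGD under a shared minimizer is classical (see Needell et al., 2014), and Woodworth and Srebro (2021) study optimal methods in that setting. The step size of Polyak (1969) was analyzed for SGD by Berrada et al. (2020) and Loizou et al. (2021). Our analysis of it uses a weighted form of a Cauchy–Schwarz argument found in Garrigos et al. (2023).

Our setting differs in that scores are recomputed in every round and the minimizer is unchanged, so the obstruction concerns speed alone. To our knowledge, these are the first tight rates for top-$q$ selection by gradient norm, and the first proof that it increases the complexity of every optimizer in this setting. Random projections and Gaussian dimension counting are standard tools. The contribution is the construction that hides informative examples at the bottom of the ranking, and the inequality showing that this construction is the worst case.

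## 3 Optimal Rates under Selection

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, and there is a point $x^*$ with $f_i(x^*)=\min f_i=0$ for all $i$.

Xu and Mirzasoleiman also use a shared minimizer, in the proof of their Lemma 1. Our lower bounds automatically apply to the larger class without this property.

Fix integers $1\le m<S$ and $1\le r\le q=S-m$, and let $\delta=m/S$. A *round* at a point $x$ has three steps:

1. Draw $S$ indices independently and uniformly.
2. Discard the $m$ with the smallest $\|\nabla f_i(x)\|$. In a tie, lower indices go first.
3. Give the method a uniformly random set of $r$ of the $q$ *survivors*, listed by decreasing norm.

The choice $r=q$ trains on all survivors, and smaller $r$ lets a method economize. We charge $rT$ examples for $T$ rounds and nothing for scoring. Section 3.3 treats sampling without replacement.

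*Scheduled SGD* chooses steps $\alpha_1\ge\dots\ge\alpha_r\ge0$ before each batch is drawn and uses $\alpha_j$ on the $j$th example received. The steps may be of any size and may depend on the problem and on all earlier rounds. They are applied either *sequentially*, or *simultaneously* with every gradient evaluated at the start of the round. This covers the updates of Algorithms 2 and 4 of Xu and Mirzasoleiman, with constant or decreasing step sizes.

For $\kappa\ge1$, put $\Lambda=\delta^m\kappa^{m+1}$ and define

$$N_{\rm sch}=\max\{\kappa,\ \Lambda^{2/(m+2)}\},\qquad
N_{\rm opt}=\begin{cases}\max\{\kappa,\ \Lambda^{2/(m+3)}\},& m\ge2,\\[2pt] \max\{\kappa,\ \kappa\sqrt{\delta\ln\kappa}\},& m=1.\end{cases}$$

We write $x_t$ for the iterate after $t$ rounds and $(y)_+=\max\{y,0\}$.

### 3.1 Strongly Convex Functions

For a uniformly random survivor $i$ of a round at $x$, define

$$A(x)=\mathbb E f_i(x),\qquad B(x)=\mathbb E\frac{f_i(x)^2}{\|\nabla f_i(x)\|^2},$$

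with $0/0=0$. These measure the progress of an ordinary step and of a Polyak step.

**Lemma 1.** *Under Assumption 1, for every $x$ and every $\kappa\ge1$,*

$$F(x)\le\frac{L}{4\kappa}\|x-x^*\|^2+\frac1\kappa\min\big\{10N_{\rm sch}A(x),\ 23LN_{\rm opt}B(x)\big\}.$$

The proof is in Appendix 6.1. Examples that are rarely selected have small gradients. Their total loss is thus controlled by the gradients of the survivors, but only through a square root of $A$ or $B$. That square root produces the exponents below.

In the next two theorems, $F$ is $\mu$-strongly convex and $\kappa=L/\mu\ge9$.

**Theorem 1 (Strongly convex with scheduled step sizes).**

*(a) Under Assumption 1, scheduled SGD with all steps in $[\frac1{2rL},\frac1{rL}]$ satisfies*

$$\mathbb E\|x_T-x^*\|^2\le\Big(1-\frac1{160N_{\rm sch}}\Big)^T\|x_0-x^*\|^2.$$

*(b) There is a quadratic problem in this class on which **every** scheduled SGD satisfies, for all $x_0$ and all $T\ge1$,*

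$$\mathbb E\|x_T-x^*\|^2\ge\Big(1-\frac{2400\,r}{N_{\rm sch}}\Big)_+^T\|x_0-x^*\|^2.$$

Take $r=1$ in (a) and any $r$ in (b). A constant-factor reduction of the error then costs $\Theta(N_{\rm sch})$ examples, with constants independent of $m$ and $S$. In particular, $N_{\rm sch}$ exceeds $\kappa$ exactly when the dropped fraction exceeds $\kappa^{-1/2}$. Starting close to the optimum does not help.

Next consider an *arbitrary method*. It may be randomized, may hold each round at any point, and receives each of its $r$ examples as an entire function. In each round it may also receive any message with a fixed number of bits, such as all $S$ gradient norms in finite precision. It finally outputs any point $\hat x$. The following simple method is optimal in this class.

> **Algorithm 1: Selection with Polyak Steps**
>
> For $t=0,1,\dots,T-1$:
>
> 1. Run a round at $x_t$ and receive $i_1,\dots,i_r$.
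> 2. Set $\displaystyle x_{t+1}=x_t-\frac1r\sum_{j=1}^r\frac{f_{i_j}(x_t)}{\|\nabla f_{i_j}(x_t)\|^2}\nabla f_{i_j}(x_t)$.

**Theorem 2 (Strongly convex with an arbitrary method).**

*(a) Under Assumption 1, Algorithm 1 satisfies*

$$\mathbb E\|x_T-x^*\|^2\le\Big(1-\frac1{92N_{\rm opt}}\Big)^T\|x_0-x^*\|^2.$$

*(b) Let $D>0$ and $rT\le N_{\rm opt}/4100$. For **every** method there is a quadratic problem in this class, of sufficiently large dimension, with $\|x_0-x^*\|\le D$ and*

$$\Pr\big(\|\hat x-x^*\|\ge D/2\big)\ge\tfrac12.$$

The minimax cost of halving the distance is therefore $\Theta(N_{\rm opt})$ examples. Algorithm 1 attains it with $r=1$ and without knowing $L$ or $\mu$. For fixed $m$ and $S$, it beats every schedule by a power of $\kappa$. Appendix 6.2 proves both theorems.

### 3.2 Convex Functions

We now drop strong convexity and suppose that $\|x_0-x^*\|\le D$. Given an accuracy $0<\varepsilon\le LD^2/9$, evaluate $N_{\rm sch}$ and $N_{\rm opt}$ at $\kappa=LD^2/\varepsilon$.

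**Theorem 3 (Convex with scheduled step sizes).** *Under Assumption 1, the steps of Theorem 1(a) give $\frac1T\sum_{t<T}\mathbb EF(x_t)\le\varepsilon$ once $T\ge54N_{\rm sch}$. There is a problem in this class on which every scheduled SGD has $\mathbb EF(x_t)\ge\varepsilon/4$ whenever $rt\le N_{\rm sch}/4800$.*

For fixed $S$, the best scheduled rate is thus $LD^2\,T^{-(m+2)/(2m+2)}$. As $m$ grows, the exponent tends to $1/2$, the value for nonsmooth optimization.

**Theorem 4 (Convex with an arbitrary method).** *Under Assumption 1, Algorithm 1 gives $\frac1T\sum_{t<T}\mathbb EF(x_t)\le\varepsilon$ once $T\ge31N_{\rm opt}$. Every method with $rT\le N_{\rm opt}/4100$ has $\mathbb EF(\hat x)\ge\varepsilon/16$ on some problem in this class.*

For fixed $S$, the minimax rate is $LD^2\,T^{-(m+3)/(2m+2)}$ when $m\ge2$, and $LD^2\sqrt{\log T}/T$ when $m=1$. Appendix 6.3 contains the proofs.

### 3.3 Selection without Replacement

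For any fixed horizon $T$, all four lower bounds also hold when the batches are the first $T$ blocks of a uniformly shuffled data set. The number of examples $n$ then depends on $T$. We prove this at the end of Appendix 6.2. Section 4.1 gives an example with fixed batches and any number of epochs.

### 3.4 Selection by Loss

Suppose instead that we discard the $m$ smallest *losses*, or discard nothing. The mean of the largest $q$ of $S$ numbers is at least their overall mean, so $A(x)\ge F(x)$. Inequality (5) in the appendix then gives a contraction factor $1-1/(8\kappa)$ and a convex rate $4LD^2/T$. These are the usual SGD rates, so the slowdown is caused by the choice of score.

## 4 Examples

### 4.1 A Problem in the Plane

Let $q$ be even, let $0<\theta\le1$, and write $x=(\xi,\zeta)$. Suppose every batch consists of $m$ copies of $f_0$ and $q/2$ copies each of $f_+$ and $f_-$, where

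$$f_0=\frac{L\theta}4(\xi^2+\zeta^2),\qquad f_\pm=\frac L4(\zeta\pm\theta\xi)^2.$$

Assumption 1 holds, and $F$ is $(L/\kappa)$-strongly convex for $\kappa=2/(\delta\theta)$. At a point $(\xi,0)$ with $\xi\ne0$,

$$\|\nabla f_\pm\|=\sqrt{1+\theta^2}\,\|\nabla f_0\|,\qquad f_\pm=\theta f_0.$$

So every copy of $f_0$ is discarded, although it has the largest loss. The mean surviving gradient is $(L\theta^2\xi/2,\,0)$. A mini-batch step of size at most $1/L$ keeps $\zeta=0$ and multiplies $\xi$ by at least $1-2/(\delta\kappa)^2$. Halving the distance takes $\Omega(\delta^2\kappa^2)$ rounds.

With fresh random batches, a low-norm example survives whenever more than $m$ of them land in one batch. Our theorems measure how much these occasional survivors are worth.

### 4.2 The Exponents

The table lists the rates for fixed $S$. The last row corresponds to keeping half of a batch of 128, as in the MNIST experiments of Xu and Mirzasoleiman.

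| Dropped per batch | $N_{\rm sch}$ | $N_{\rm opt}$ | Convex, scheduled | Convex, any method |
|---|---|---|---|---|
| $1$ | $\kappa^{4/3}$ | $\kappa\sqrt{\log\kappa}$ | $T^{-3/4}$ | $T^{-1}\sqrt{\log T}$ |
| $2$ | $\kappa^{3/2}$ | $\kappa^{6/5}$ | $T^{-2/3}$ | $T^{-5/6}$ |
| $3$ | $\kappa^{8/5}$ | $\kappa^{4/3}$ | $T^{-5/8}$ | $T^{-3/4}$ |
| $64$ | $\kappa^{65/33}$ | $\kappa^{130/67}$ | $T^{-33/65}$ | $T^{-67/130}$ |

## 5 Conclusion

Selection by gradient norm can nearly square the condition number, even when it leaves the minimizer unchanged. Polyak steps recover part of the loss, and no method recovers more. These are worst-case results whose tight lower bounds use high dimension, so they do not rule out gains on particular data sets. The optimal rates in fixed dimension remain open.

## 6 Appendix

Integrals are over $[0,1]$ unless limits are shown. Each component $f$ satisfies the standard smooth convex inequalities

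$$\|\nabla f(y)\|^2\le2Lf(y),\qquad\langle\nabla f(y),y-x^*\rangle\ge f(y)+\frac{\|\nabla f(y)\|^2}{2L}.\tag{1}$$

We also use Chebyshev's order inequality: $\int ab\ge\int a\int b$ when $a$ and $b$ are monotone in the same direction, and the reverse holds for opposite directions. The same is true for finite averages.

### 6.1 Proof of Lemma 1

**The law of a survivor.** List the examples by increasing gradient norm at $x$, breaking ties by index. Assign the $\lceil nu\rceil$th example to the *level* $u\in(0,1]$. A round draws $S$ independent uniform levels and keeps the highest $q$. A level survives when at least $m$ of the others lie below it. Hence the level of a uniformly random survivor has density

$$w(u)=\frac Sq\Pr\big(\mathrm{Bin}(S-1,u)\ge m\big).$$

This function is nondecreasing and has integral 1. We claim that

$$\underline w(u):=\frac12\min\Big\{1,\frac u{2\delta}\Big\}^m\ \le\ w(u)\ \le\ \Big(\frac{eu}\delta\Big)^m.\tag{2}$$

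A union bound gives $w(u)\le\frac Sq\binom{S-1}mu^m=\binom Smu^m\le(eu/\delta)^m$.

For the other side, let $Z$ be the $m$th smallest of $S-1$ uniform variables, so that $w(u)\ge\Pr(Z\le u)$. It has law $\mathrm{Beta}(m,q)$ and mean $\delta$, so Markov's inequality gives $\Pr(Z\le2\delta)\ge\frac12$. The ratio $\Pr(Z\le u)/u^m$ is a constant multiple of

$$\int_0^1 s^{m-1}(1-us)^{q-1}\mathbf 1_{\{us<1\}}\,ds,$$

which is nonincreasing in $u>0$. These two facts prove (2).

**Splitting the loss.** Let $\phi(u)$ and $g(u)$ be the loss and gradient norm at level $u$, and let $R=\|x-x^*\|$. Then

$$F(x)=\int\phi,\qquad A=\int w\phi,\qquad B=\int w\phi^2/g^2.$$

Both $g$ and $w$ are nondecreasing, so the order inequality and (1) give

$$\int g^2\le\int wg^2\le\min\{2LA,\ 4L^2B\}.\tag{3}$$

Let $N$ be either $N_{\rm sch}$ or $N_{\rm opt}$, and set $p=2\sqrt N/\kappa$. Note that $(2\delta/p)^m=\Lambda/(\kappa N^{m/2})$. Convexity gives $\phi\le gR$. Using monotonicity of $g$, then Cauchy–Schwarz, then $ab\le a^2/4+b^2$, we get

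$$\int_{u\le p}\phi\ \le\ pR\Big(\int g^2\Big)^{1/2}\le\ \frac{LR^2}{4\kappa}+\frac{4N}{L\kappa}\int g^2.\tag{4}$$

**The bound with $A$.** Take $N=N_{\rm sch}$. Since $\Lambda\le N^{(m+2)/2}$ and $N\ge\kappa$, we have $1/\underline w(p)\le2N/\kappa$. Therefore $\int_{u>p}\phi\le2NA/\kappa$. By (3), the last term of (4) is at most $8NA/\kappa$. Adding the two parts proves the first bound.

**The bound with $B$.** Take $N=N_{\rm opt}$ and let $J=\int du/\underline w(\max\{u,p\})$. The integrand of $J$ is nonincreasing. Cauchy–Schwarz, the order inequality and (3) give

$$\int_{u>p}\phi\ \le\ \sqrt B\,\Big(\int_{u>p}\frac{g^2}w\Big)^{1/2}\le\ \sqrt B\,\Big(J\int g^2\Big)^{1/2}\le\ 2L\sqrt J\,B.$$

If $p\ge2\delta$, then $J=2$. Otherwise $J\le2+2I$, where $I=\int_0^{2\delta}(2\delta/\max\{u,p\})^m\,du$. There are two cases.

- For $m\ge2$, we have $I\le2p(2\delta/p)^m=4\Lambda/(\kappa^2N^{(m-1)/2})\le4N^2/\kappa^2$.
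- For $m=1$, we have $2\delta/p\le\sqrt\kappa$, so $I=2\delta(1+\ln(2\delta/p))\le2+\delta\ln\kappa\le3N^2/\kappa^2$.

Thus $J\le10N^2/\kappa^2$ always. By (3), the last term of (4) is at most $16LNB/\kappa$. Since $16+2\sqrt{10}<23$, the second bound follows. ∎

### 6.2 Proof of Theorems 1 and 2

#### Upper bounds

Consider one round from $x$ to $x^+$. Put $R=\|x-x^*\|$ and relabel the received functions $f_1,\dots,f_r$. By (1), a step of size $\alpha\le1/L$ on $f_j$ from $y$ decreases the squared distance to $x^*$ by at least $2\alpha f_j(y)$.

For sequential steps, let $y_j$ be the point where $f_j$ is applied, and let $\Sigma=\sum_jf_j(y_j)$. The total decrease is at least $\Sigma/(rL)$. Smoothness and (1) give

$$f_j(x)\le2f_j(y_j)+L\|x-y_j\|^2,\qquad\|x-y_j\|^2\le\frac{r\cdot2L\Sigma}{(rL)^2}=\frac{2\Sigma}{rL}.$$

Hence $\sum_jf_j(x)\le4\Sigma$.

A simultaneous update is the average of the points $x-r\alpha_j\nabla f_j(x)$. By convexity of the squared norm, its decrease is at least $\sum_jf_j(x)/(rL)$. In both cases,

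$$\mathbb E\|x^+-x^*\|^2\le R^2-\frac{A(x)}{4L}.\tag{5}$$

A Polyak step on $f_j$ decreases the squared distance by at least $f_j(x)^2/\|\nabla f_j(x)\|^2$, because $\langle\nabla f_j(x),x-x^*\rangle\ge f_j(x)$. Averaging shows that Algorithm 1 satisfies

$$\mathbb E\|x^+-x^*\|^2\le R^2-B(x).\tag{6}$$

None of these updates ever increases the distance.

Strong convexity gives $F(x)\ge LR^2/(2\kappa)$. Lemma 1 then yields $A(x)\ge LR^2/(40N_{\rm sch})$ and $B(x)\ge R^2/(92N_{\rm opt})$. Substituting into (5) and (6) and iterating proves Theorems 1(a) and 2(a).

#### The hard data sets

By rescaling the functions, assume $L=1$. Our examples will have nearly equal gradient norms. The cosine between a gradient and $x-x^*$ will vary with its level according to a prescribed function.

A *profile* is a number $\gamma>0$ together with a nonincreasing step function $h:[0,1]\to[\gamma,\frac12]$, with rational values and breakpoints, such that $\gamma\int h\ge2/\kappa$. Put

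$$H_1=\int wh,\qquad H_2=\int wh^2.$$

**Lemma 2.** *For $\kappa\ge9$ there is a profile with $H_1^2\le126/N_{\rm sch}$, and there is a profile with $H_2\le126/N_{\rm opt}$.*

*Proof.* Let $N$ be the relevant one of $N_{\rm sch}$ and $N_{\rm opt}$, and note that $N\le\kappa^2$. If $N\le56\kappa$, take $h\equiv\gamma$ with a rational $\gamma\in[\sqrt{2/\kappa},\,1.5/\sqrt\kappa]$. Then $H_1^2=H_2\le2.25/\kappa\le126/N$.

Otherwise $N>504$, and $N$ equals the second entry of the maximum defining it. Choose a rational $\gamma\in(4e/\sqrt N,\,11/\sqrt N)$ and put $\beta=\sqrt N/(2e\kappa)$. Then $\gamma<\frac12$, $\beta<\frac12$ and $\gamma\beta>2/\kappa$. We first find a nonincreasing $b:[0,1]\to[0,\frac12]$ with $\int b=\beta$.

If $N=N_{\rm sch}$, or if $N=N_{\rm opt}$ and $m\ge2$, take $b=\frac12\mathbf 1_{[0,2\beta]}$. By (2),

$$\int wb^2\le\int wb\le\beta\Big(\frac{2e\beta}\delta\Big)^m=\frac{N^{(m+1)/2}}{2e\Lambda}.$$

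The right side equals $1/(2e\sqrt N)$ in the first case and $1/(2eN)$ in the second.

If $N=N_{\rm opt}$ and $m=1$, take $b(u)=\frac12\min\{1,a/u\}$, where $a\in(0,1)$ solves $\frac a2(1+\ln\frac1a)=\beta$. Here $N\le\kappa^{3/2}$, so $a\le2\beta\le\kappa^{-1/4}$. By (2),

$$\int wb^2\le\frac{ea^2}{4\delta}\Big(1+\ln\frac1a\Big)=\frac{e\beta^2}{\delta(1+\ln\frac1a)}\le\frac{4e\beta^2}{\delta\ln\kappa}=\frac1{eN}.$$

Finally, approximate $b$ from below by a nonnegative, nonincreasing step function $\tilde b$ with rational values and breakpoints and with $\gamma\int\tilde b\ge2/\kappa$. Set $h=\max\{\gamma,\tilde b\}$. Then $H_1\le\gamma+\int wb$ and $H_2\le\gamma^2+\int wb^2$, which give the stated bounds. ∎

**Lemma 3.** *Let $\rho,\eta\in(0,1)$, and let $d\ge\eta^{-3}$ with $\rho d$ an integer. There is a finite multiset of orthogonal projections of rank $\rho d$ in $\mathbb R^d$ whose uniformly random element $P$ has mean $\rho I_d$ and satisfies, for all $a,b\in\mathbb R^d$,*

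$$\Pr\big(|\langle a,Pb\rangle-\rho\langle a,b\rangle|>\eta\|a\|\|b\|\big)\le\eta.\tag{7}$$

*Proof.* First let $P$ project onto a uniformly random subspace of dimension $\rho d$, and put $Q=P-\rho I_d$. For a unit vector $a$, the variable $\langle a,Pa\rangle$ has law $\mathrm{Beta}(\rho d/2,(1-\rho)d/2)$. Its mean is $\rho$ and its variance is at most $1/(2d)$. Polarization and the triangle inequality in $L^2$ give $\mathbb E\langle a,Qb\rangle^2\le1/(2d)$ for all unit $a,b$.

These moments are linear functions of $\mathbb E[Q\otimes Q]$. By the law of large numbers, some finite sample of projections has all of them at most $1/d$. Replace this sample by its conjugates under all signed permutation matrices. The moment bound is preserved. The mean becomes a multiple of the identity, and taking traces shows that it is $\rho I_d$. Markov's inequality now bounds the probability in (7) by $1/(d\eta^2)\le\eta$. ∎

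Given a profile, call its intervals of constancy *types*, numbered $1,\dots,K$ from left to right. Let type $k$ have length $\pi_k$ and value $h^{(k)}$. Choose numbers

$$0.9\gamma\le\gamma_1<\dots<\gamma_K\le\gamma,$$

and set $\rho_k=(h^{(k)})^2$ and $\lambda_k=\gamma_k/h^{(k)}\le1$. We will choose $\eta$ small, and then $d\ge\eta^{-3}$ large with every $\rho_kd$ an integer. The examples of type $k$ are

$$f(x)=\frac{\lambda_k}2\|P(x-x^*)\|^2,$$

where $P$ ranges over the multiset of Lemma 3 for $\rho_k$. Repeat these multisets so that type $k$ makes up a fraction $\pi_k$ of the data, and index the examples in increasing order of type.

Assumption 1 holds. The Hessian of $F$ is $\big(\sum_k\pi_k\gamma_kh^{(k)}\big)I_d$, and this coefficient is at least $0.9\gamma\int h\ge1/\kappa$. So the problem belongs to the required class.

To draw an example, we may draw a uniform level in $[0,1]$, which determines the type, and then a uniform projection of that type.

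Let $z=x-x^*$ be fixed before a batch is drawn. By (7), with probability at least $1-S\eta$ given the levels, every drawn example has gradient norm between $\lambda_k\sqrt{\rho_k-\eta}\,\|z\|$ and $\lambda_k\sqrt{\rho_k+\eta}\,\|z\|$, where $k$ is its type. The numbers $\lambda_k\sqrt{\rho_k}=\gamma_k$ increase strictly. Hence, for small $\eta$,

$$\Pr(\text{sorting by norm also sorts by type}\mid\text{levels})\ge1-S\eta.\tag{8}$$

When $z=0$, the tie-breaking rule gives the same conclusion.

Now sort the drawn levels in decreasing order and take the same $r$ ranks that the round delivers. Let $h_1\le\dots\le h_r$ be the values of $h$ at these levels. Each $h_j$ depends only on the levels and the chosen ranks. By the definition of $w$,

$$\mathbb E\sum_jh_j=rH_1,\qquad\mathbb E\sum_jh_j^2=rH_2.\tag{9}$$

On the event in (8), $h_j$ is the profile value of the $j$th example received.

#### Lower bound in Theorem 1

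Use the first profile of Lemma 2. Condition on the past, so that $z=x_t-x^*$ and the steps $\alpha_1\ge\dots\ge\alpha_r$ are fixed. We may assume $z\ne0$. Put $s_j=\gamma\alpha_j$ and $z^+=x_{t+1}-x^*$.

Let $\mathcal G$ be the event that the following three conditions hold.

1. The batch is sorted by type, and each drawn projection $P$ of type $k$ has $\|Pz\|^2\in[0.9,1.1]\,\rho_k\|z\|^2$.
2. Projections $P,P'$ at distinct batch positions satisfy $\langle Pz,P'z\rangle\ge-\eta\|z\|^2$.
3. For every ordered list of $r$ distinct batch positions, run the sequential steps $\alpha_1,\dots,\alpha_r$ along that list. Whenever a projection $P$ of type $k$ is applied to a current error $y$, we have $\|Py\|^2\in[0.9,1.1]\,\rho_k\|y\|^2$.

Given the levels, the projections are independent. Apply (7) to each condition. For condition 2, take $a=Pz$ and $b=z$, and use $\langle Pz,z\rangle\ge0$. For condition 3, note that along a fixed list $y$ is independent of the next projection. For small $\eta$, a union bound gives

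$$\Pr(\mathcal G^c\mid\text{levels})\le(S+S^2+rS^r)\eta\le H_1^2/8.\tag{10}$$

The choice of $\eta$ does not depend on $z$ or on the steps.

We claim that, on $\mathcal G$,

$$\frac{\|z^+\|^2}{\|z\|^2}\ \ge\ Y:=1+\sum_{j=1}^r\Big(\frac{\sigma_j^2}3-5\sigma_jh_j\Big),\tag{11}$$

where $\sigma_j=\min\{s_j,1\}$ for sequential updates and $\sigma_j=s_j$ for simultaneous updates.

*Sequential updates.* We have

$$\|y-\alpha\lambda Py\|^2=\|y\|^2+(\alpha^2\lambda^2-2\alpha\lambda)\|Py\|^2.$$

By condition 3 and $0.9^3>0.7$, step $j$ multiplies the squared error by at least $1-2.2s_jh_j+0.7s_j^2$. Since $h_j\le\frac12$, this expression increases for $s_j\ge1$. It is therefore at least $1+v_j$, where

$$v_j=0.7\sigma_j^2-2.2\sigma_jh_j\in[-\tfrac12,1].$$

On this interval $\ln(1+v_j)\ge\min\{v_j/2,\,2v_j\}\ge\sigma_j^2/3-5\sigma_jh_j$. Multiplying the factors and using $e^v\ge1+v$ proves (11).

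*Simultaneous updates.* Expand $\|z^+\|^2/\|z\|^2$. The constant, linear and diagonal terms contribute at least $1+\sum_j(0.7s_j^2-2.2s_jh_j)$. By condition 2 and $\lambda_k\le1$, the cross terms contribute at least

$$-\eta\Big(\sum_j\alpha_j\Big)^2\ge-\frac{\eta r}{\gamma^2}\sum_js_j^2.$$

Taking $\eta\le\gamma^2/(3r)$ proves (11).

In both cases the $\sigma_j$ are fixed and nonincreasing in $j$, while $\mathbb Eh_j$ is nondecreasing. The order inequality and (9) give $\sum_j\sigma_j\mathbb Eh_j\le H_1\sum_j\sigma_j$. Minimizing over each $\sigma_j$ yields

$$\mathbb EY\ge1-\tfrac{75}4\,rH_1^2.$$

The variable $Y$ depends only on the levels and the independently chosen ranks. Thus (10) and (11) imply

$$\frac{\mathbb E\big[\|z^+\|^2\mathbf 1_{\mathcal G}\big]}{\|z\|^2}\ \ge\ \Big(1-\frac{H_1^2}4\Big)\mathbb E\,Y_+\ \ge\ (1-19rH_1^2)_+.\tag{12}$$

Since $19\cdot126<2400$, iterating (12) proves Theorem 1(b).

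#### Lower bound in Theorem 2

Use the second profile of Lemma 2. After translating and scaling space, assume $x_0=0$ and $D=\sqrt{2d}$. Draw $x^*$ from the standard Gaussian law on $\mathbb R^d$. The method may know all the projections. A received function with projection $P$ then reveals only its index and $Px^*$.

Let $V$ be the span of the ranges of all received projections. Each batch is independent of $x^*$ and the past, so (8) and (9) apply in every round. Choosing $\eta$ with $S\eta\le H_2$, we obtain

$$\mathbb E\dim V\le dT(rH_2+rS\eta)\le2d\,rTH_2\le d/16.$$

Hence $\dim V\le d/4$ with probability at least $3/4$.

The selection itself depends on $x^*$, so we must also account for the information it leaks. Condition on the method's random seed, all $ST$ drawn indices and the chosen ranks. These are independent of $x^*$. A *record* $\tau$ specifies the ordered batch positions delivered and the message sent in every round. With messages of $\ell$ bits there are at most $(S^r2^\ell)^T$ records, a number that does not depend on $d$.

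Each fixed record determines a subspace $V_\tau$. Running the method with that record produces a point $\hat x_\tau$ that depends on $x^*$ only through its projection onto $V_\tau$. The actual output is $\hat x_\tau$ for the record that occurs.

Suppose $\dim V_\tau\le d/4$. The component of $x^*$ orthogonal to $V_\tau$ is a standard Gaussian of dimension at least $3d/4$, independent of $\hat x_\tau$. A standard normal variable $G$ satisfies $\mathbb Ee^{-(G-a)^2/4}\le(3/2)^{-1/2}$ for every real $a$. Markov's inequality therefore gives

$$\Pr\big(\|\hat x_\tau-x^*\|^2\le d/2\big)\le e^{d/8}(3/2)^{-3d/8}\le e^{-d/40}.$$

Also $\Pr(\|x^*\|^2>2d)\le2/d$, because $\|x^*\|^2$ has mean $d$ and variance $2d$. A union bound over records gives

$$\Pr\big(\|x^*\|\le D,\ \|\hat x-x^*\|\ge D/2\big)\ \ge\ \frac34-(S^r2^\ell)^Te^{-d/40}-\frac2d\ \ge\ \frac23\tag{13}$$

for large $d$. Averaging over $x^*$ yields a fixed $x^*$ with $\|x^*\|\le D$ for which the method fails with probability at least $1/2$. This proves Theorem 2(b).

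#### Sampling without replacement

Fix $T$ and replicate the whole data set many times, keeping the indices ordered by type. All the properties above are preserved. Sampling without replacement has the law of independent sampling conditioned on the event $\mathcal E$ that no index repeats in $T$ rounds.

For Theorem 1(b), add to $\mathcal G$ the requirement that the indices of the current batch are distinct and new. Given the past and the levels, this fails with probability at most $S^2T/(n\min_k\pi_k)$. For large $n$ this is below $H_1^2/8$, so (12) remains valid. Iterating gives the stated lower bound for $\mathbb E[\|x_t-x^*\|^2\mathbf 1_{\mathcal E_t}]$ for every $t\le T$, where $\mathcal E_t$ is the event of no repeat in the first $t$ rounds. Conditioning on $\mathcal E_t$ can only increase this quantity.

For Theorem 2(b), conditioning on $\mathcal E$ changes the probability in (13) by at most $(ST)^2/n$. This is below $1/6$ for large $n$. ∎

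### 6.3 Proof of Theorems 3 and 4

Both methods in the upper bounds keep $\|x_t-x^*\|\le D$. Summing (5) for scheduled SGD gives $\sum_{t<T}\mathbb EA(x_t)\le4LD^2$. Summing (6) for Algorithm 1 gives $\sum_{t<T}\mathbb EB(x_t)\le D^2$. Lemma 1 with $\kappa=LD^2/\varepsilon$ then bounds $\frac1T\sum_{t<T}\mathbb EF(x_t)$ by

$$\varepsilon\Big(\frac14+\frac{40N_{\rm sch}}T\Big)\qquad\text{and}\qquad\varepsilon\Big(\frac14+\frac{23N_{\rm opt}}T\Big),$$

respectively. Each is at most $\varepsilon$ for the stated $T$.

For the lower bounds, use the problems of Theorems 1(b) and 2(b) with the same $\kappa$. They satisfy

$$F(x)\ge\frac{\varepsilon}{2D^2}\|x-x^*\|^2.$$

In the first problem, take $\|x_0-x^*\|=D$. If $rt\le N_{\rm sch}/4800$, Theorem 1(b) and Bernoulli's inequality give $\mathbb E\|x_t-x^*\|^2\ge D^2/2$. Hence $\mathbb EF(x_t)\ge\varepsilon/4$.

In the second problem, $F(\hat x)\ge\varepsilon/8$ with probability at least $1/2$. Hence $\mathbb EF(\hat x)\ge\varepsilon/16$. ∎
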